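# THE COST OF SECOND-ORDER STATISTICS IN DATA-DRIVEN QUICKEST CHANGE DETECTION FOR MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quickest detection of a change between two unknown Markov kernels on $[0,1]$ is considered. The detector has an independent reference sequence and a bound $t$ on the mixing scale. Existing data-driven tests compare the frequencies of consecutive pairs. We determine what can be achieved from frequencies of $k$-tuples, for any fixed finite quantizer and transition densities bounded below. Suppose the average run length must be at least $\psi$ for all uniformly ergodic chains with absolute spectral gap at least $1/t$. The best delay is then asymptotic to $t\log\psi/\hat H_k$ as $\psi\to\infty$ and then $t\to\infty$, where $\hat H_k$ is a squared Hellinger distance between cycle decompositions. For i.i.d. changes at squared Hellinger distance $h$, the best coefficient of $\log\psi$ is of order $t+1/h+t/(kh)$. Pairs can therefore lose a factor of order $t$, although every hypothesis is first-order Markov. The same loss holds for the unquantized test of Zhang, Sun, Herrera and Zou, with any continuous kernel and any fixed tuning covered by their delay bound.

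***Index Terms***— Sequential Change Detection, Second-Order Markov Chain, Lower Bound, Hellinger Distance, Cycle Decomposition.

## 1. INTRODUCTION

In quickest change detection (QCD), the law of a data stream switches at an unknown time, and an alarm should follow soon while false alarms stay rare. With known laws and an average run length (ARL) of $\psi$, the optimal delay is asymptotic to $\log\psi$ divided by the Kullback–Leibler (KL) rate [1, 2].

In [3], Zhang, Sun, Herrera and Zou studied the case of two unknown Markov kernels. Following [4], they used the second-order chain of consecutive pairs, whose invariant law identifies the kernel. Their CuSum test accumulates the maximum mean discrepancy (MMD) between observed and reference pairs, and has delay $\mathcal O(\log\psi)$. In [5], hidden Markov models and longer tuples were considered, and in [6], general mixing processes. These works establish optimality only at the level of the order $\log\psi$. They leave open how much is lost by using pairs.

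One might expect no loss. On a finite state space, transition counts are sufficient, and they yield asymptotically optimal two-sample tests [7] and sequential tests [8]. For i.i.d. data on general spaces, MMD tests attain optimal error exponents [9]. In [10], CuSum tests with general additive scores were analyzed, but for a given model rather than uniformly over a mixing class.

In this paper, we show that on a continuous state space the loss can be as large as the mixing scale $t$. We find the optimal delay among rules based on quantized $k$-tuple counts (Theorems 1 and 2). Its constant is exact as $t\to\infty$ under a spectral gap bound. Under the uniform ergodicity bound of [3], with prefactor $R$, it is determined within a factor $2\log(16R)$. For small i.i.d. changes, tuples of length of order $t$ are necessary and sufficient to remove the loss. We also prove the loss for the test of [3] itself (Theorem 3).

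The lower bounds use a chain that repeats a short word for about $t$ steps and then draws another. Biasing only the draws changes the tuple frequencies at a KL cost of order $1/t$ per sample. The current word is stored in the fine digits of the state, an idea used for conditional independence testing in [11]. We also borrow cycle decompositions [12], Euler trails for Markov types [13], the Donsker–Varadhan tilt [14], and the operator comparison of [15, 16].

## 2. PROBLEM FORMULATION

Let $\{X_n\}$ and $\{Y_n\}$ be independent Markov chains on $[0,1]$, started at time $0$ from the invariant law $\pi_P$ of a kernel $P$. The reference chain $Y$ always follows $P$. The sample $X_n$ is drawn from $P(X_{n-1},\cdot)$ for $n<\tau$ and from $Q(X_{n-1},\cdot)$ for $n\ge\tau$. With $\mathcal F_n=\sigma(X_i,Y_i:1\le i\le n)$, define

$$\mathrm{ARL}(T)=\mathbb E_\infty[T],\qquad \mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{esssup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}].$$

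Fix an integer $t\ge2$ and let $\lambda=1-1/t$. We consider two classes of kernels.

- $\mathcal U(R,t)$, with $R\ge1$, consists of those with $\sup_{x,A}|P^j(x,A)-\pi_P(A)|\le R\lambda^j$ for all $j$. This is the assumption of [3].
- $\mathcal G(t)$ consists of the uniformly ergodic kernels with $\|P-\Pi\|\le\lambda$ on $L^2(\pi_P)$, where $\Pi$ is the projection onto constants.

A family $\{T_\psi\}$ of stopping times is *admissible* for a class if $\mathrm{ARL}(T_\psi)\ge\psi$ under every kernel in that class. Its delay is evaluated at pairs of the following kind.

**Assumption 1.** *$P$ and $Q$ have transition densities bounded below by a positive constant.*

Such kernels are uniformly ergodic. For a uniformly ergodic chain, averages of a bounded function of finitely many consecutive states converge in probability, uniformly in the initial state. We call this the uniform law of large numbers (LLN).

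Fix a partition of $[0,1]$ into finitely many intervals of positive length, indexed by an alphabet $\mathcal A$, and fix $k\ge2$. Let $F_P$ and $F_Q$ be the stationary laws of $k$ consecutive quantized samples. All their entries are positive, and we assume $F_P\ne F_Q$.

The *$k$-type* of a word consists of its first $k-1$ letters and the number of occurrences of each $k$-tuple. A word shorter than $k$ is its own type. The type determines the last $k-1$ letters. Hence replacing a subword by one of the same type preserves the type of the whole word.

**Definition 1.** *A family $\{T_\psi\}$ of nonrandomized stopping times of the quantized data has order $k$ if, for some $b_\psi=o(\log\psi)$, the following holds. Whenever $T_\psi=n$ on some data, $\{1,\dots,n\}$ can be cut into segments such that:*

1. *there are at most $b_\psi$ cuts in any $\lceil\log\psi\rceil$ consecutive steps;*
2. *$T_\psi\le n$ on all data in which both streams keep their $k$-types on every segment.*

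This covers CuSum tests with any score on $k$-tuples, and any scan or generalized likelihood ratio test on the tuple counts of a window. It also covers arbitrary processing of the counts of blocks whose length tends to infinity with $\psi$. Some limit on resolution is needed, because exact real-valued pairs can be chained together to recover the path. The quantity of interest is

$$C_k=\inf\ \liminf_{\psi\to\infty}\frac{\mathrm{WADD}(T_\psi)}{\log\psi},$$

where the infimum is over admissible families of order $k$. It is nonincreasing in $k$, since a type determines all types of lower order.

### 2.1. Preliminaries: Hellinger Distance Between Cycle Decompositions

Write $H^2(\alpha,\beta)=\frac12\sum_z(\sqrt{\alpha_z}-\sqrt{\beta_z})^2$ and $H_k=H^2(F_P,F_Q)$.

View each $k$-tuple as an edge from its prefix to its suffix in the de Bruijn graph on $\mathcal A^{k-1}$. Let $\Omega$ be the set of probability laws on edges with equal inflow and outflow at each vertex. It contains $F_P$ and $F_Q$. By cycle decomposition, $\Omega$ is the convex hull of the uniform laws $\omega_\xi$ on the simple cycles $\xi$. Define

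$$\hat H_k=\min\Big\{H^2(\alpha,\beta):\ \alpha,\beta\ge0,\ \sum_\xi\alpha_\xi\omega_\xi=F_P,\ \sum_\xi\beta_\xi\omega_\xi=F_Q\Big\}.\tag{1}$$

We write $F(u)$ for the integral of $u$ against $F$.

**Lemma 1.** *(i) $H_k\le\hat H_k\le1$. Moreover, $\hat H_k=H_k$ if $P$ and $Q$ are i.i.d., or if $k=2$ and both are reversible.*

*(ii) There are $u,v:\mathcal A^k\to\mathbb R$ with $\omega(u)>0$ and $\omega(u)\omega(v)\ge1$ for all $\omega\in\Omega$, such that $1-\frac12(F_Q(u)+F_P(v))=\hat H_k$.*

*Proof.* (i) Data processing gives $H_k\le\hat H_k$, and $H^2\le1$ for probability laws. In the two special cases, $F_P$ and $F_Q$ are invariant under cyclic rotation of tuples. They are thus mixtures of the uniform laws on rotation orbits, with weights at squared distance $H_k$. Each orbit law lies in $\Omega$. Decomposing it into cycles and applying data processing gives $\hat H_k\le H_k$.

(ii) Let $V(F,G)$ be the minimum in (1) for arbitrary nonnegative balanced flows $F,G$. The function $V$ is finite, convex and positively homogeneous, and $(F_P,F_Q)$ lies in the relative interior of its domain. So $V$ has a linear minorant that is exact at this point. Write it as $\frac12F(1-v)+\frac12G(1-u)$.

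For $\omega\in\Omega$ and $x,y\ge0$, we have $V(x\omega,y\omega)\le\frac12(\sqrt x-\sqrt y)^2$. Hence $x\,\omega(v)+y\,\omega(u)\ge2\sqrt{xy}$ for all $x,y\ge0$, which gives the claim. □

## 3. MAIN RESULTS

We first construct the test. For $u:\mathcal A^k\to\mathbb R$ and a word of length $\ell\ge k$, let $\bar u$ be the average of $u$ over the $k$-tuples of the word. Call $(u,v,\ell)$ *feasible* if $\bar u>0$ and $\bar u\bar v\ge1$ on $\mathcal A^\ell$.

Set $\rho_j=\lambda^j$ for $\mathcal G(t)$, and $\rho_j=2\sqrt{R\lambda^j}$ for $\mathcal U(R,t)$. In both classes $\|P^j-\Pi\|\le\rho_j$. For the second, this follows by Riesz–Thorin interpolation between the bounds $2$ on $L^1$ and $2R\lambda^j$ on $L^\infty$. Define

$$\kappa_\ell=\max_{j\ge1}\frac{1-\rho_j}{j+\ell-1},\qquad S_n=\kappa_\ell\Big(1-\frac{\bar u(X_{n-\ell+1}^n)+\bar v(Y_{n-\ell+1}^n)}2\Big),$$

where the samples are quantized. Then

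$$\frac1{\kappa_\ell}\le\begin{cases}(\sqrt t+\sqrt\ell)^2&\text{for }\mathcal G(t),\\ 2(t\log(16R)+\ell)&\text{for }\mathcal U(R,t).\end{cases}\tag{2}$$

For the first bound, use $1-\lambda^j\ge j/(t+j-1)$ with $j=\lceil\sqrt{\ell t}\rceil$. For the second, take $j=\lceil t\log(16R)\rceil$, so that $\rho_j\le1/2$.

Enumerate the feasible triples with rational $u,v$ by $i=1,2,\dots$, with lengths $\ell_i$ and scores $S^{(i)}_n$. The stopping time is

$$T_\psi^*=\inf\Big\{n:\sum_{r=n-s+1}^nS^{(i)}_r\ge\log(16\psi i^2s^2)\text{ for some }i,s\Big\},\tag{3}$$

where $i\le\log\psi$, $\ell_i\le\sqrt{\log\psi}$ and $1\le s\le n-\ell_i+1$. It does not depend on $P$ or $Q$.

**Theorem 1.** *The family (3) is admissible and has order $k$. Under Assumption 1, for the class $\mathcal G(t)$,*

$$\limsup_{\psi\to\infty}\frac{\mathrm{WADD}(T^*_\psi)}{\log\psi}\le\frac{(\sqrt t+\sqrt k)^2}{H_k}.$$

*The left side is also at most $(1+o(1))\,t/\hat H_k$ as $t\to\infty$ with $P,Q,k$ fixed. For $\mathcal U(R,t)$, the two bounds become $2(t\log(16R)+k)/H_k$ and $(2+o(1))\,t\log(16R)/\hat H_k$.*

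*Proof.* A sum in (3) gives equal weight to all $k$-tuples of the stretch it covers, except within $\ell_i$ samples of its ends. Make each of those end samples a segment, and make the middle one segment. This takes $\mathcal O(\sqrt{\log\psi})$ cuts, so the family has order $k$.

By Proposition 1 below and Markov's inequality,

$$\mathbb P_\infty(T^*_\psi\le2\psi)\le2\psi\sum_{i,s\ge1}\frac1{16\psi i^2s^2}<\frac12 .$$

Hence the ARL is at least $\psi$.

Fix a rational feasible triple with positive drift $\mu=\kappa_\ell\big(1-\frac12(F_Q(u)+F_P(v))\big)$, and let $\eta>0$. By the uniform LLN, each run of $\lceil(1+\eta)\log\psi/\mu\rceil$ post-change samples triggers (3) with probability $1-o(1)$, whatever the past. Thus $\mathrm{WADD}\le(1+\eta+o(1))\log\psi/\mu$.

For the first bound, take $\ell=k$, $u=\sqrt{F_P/F_Q}$ and $v=1/u$. Round both upward to rationals, by arbitrarily little, and apply (2).

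For the second, take $u,v$ from Lemma 1 and strictly increase each entry, by arbitrarily little, to a rational value. Then $\omega(u)>0$ and $\omega(u)\omega(v)>1$ on the compact set $\Omega$. Closing a word of length $\ell$ cyclically shows that its tuple frequencies are within $\mathcal O(k/\ell)$ of $\Omega$. So $(u,v,\ell)$ is feasible for some $\ell$ independent of $t$. Apply (2) and let $t\to\infty$. □

**Proposition 1.** *For every kernel in the class, every feasible triple and every finite interval $I$ of times $n\ge\ell$, we have $\mathbb E_\infty\exp\big(\sum_{n\in I}S_n\big)\le1$.*

*Proof.* Let $j$ attain $\kappa_\ell$, and put $\rho=\rho_j\in(0,1)$ and $L=j+\ell-1$. The unquantized $\ell$-tuples of one stream, taken every $L$ steps, form a stationary Markov chain $Z_1,Z_2,\dots$. Successive tuples are $j$ transitions apart, so its kernel $P'$ satisfies $\|P'-\Pi\|\le\rho$.

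Following [15, 16], put $B=\Pi+\rho(I-\Pi)$. Then $P'=B^{1/2}KB^{1/2}$, where $K=\Pi+(P'-\Pi)/\rho$ has norm at most one. For a positive function $\phi$ with finitely many values, let $M=B^{1/2}\phi B^{1/2}$. Then

$$\mathbb E\prod_{i=1}^n\phi(Z_i)=\langle1,M(KM)^{n-1}1\rangle\le\|M\|^n,\qquad \|M\|=\sup_{x\ne0}\frac{\langle x,Bx\rangle}{\langle x,x/\phi\rangle}.\tag{4}$$

Take $\phi_u=2/(1+\rho+(1-\rho)\bar u)$, and define $\phi_v$ in the same way. For unit vectors $x,y$ in $L^2$, let $\gamma=\mathbb E|xy|$. The operator $x\otimes x+y\otimes y$ has norm $1+|\langle x,y\rangle|$, so $(\mathbb Ex)^2+(\mathbb Ey)^2\le1+\gamma$. Also $\mathbb E[\bar ux^2]\,\mathbb E[\bar vy^2]\ge\gamma^2$, since $\bar u\bar v\ge1$. The AM–GM and Cauchy–Schwarz inequalities now give

$$\langle x,Bx\rangle\langle y,By\rangle\le\Big(\frac{1+\rho+(1-\rho)\gamma}2\Big)^2\le\langle x,x/\phi_u\rangle\langle y,y/\phi_v\rangle .$$

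Thus the norms in (4) for $\phi_u$ and $\phi_v$ have product at most one.

We have $e^{(1-\rho)(1-\bar u)/2}\le\phi_u$, and likewise for $v$. Since the streams are independent, $\mathbb E_\infty\exp(L\sum S_n)\le1$ when the sum runs over one residue class of the interval modulo $L$. Hölder's inequality over the $L$ classes completes the proof. □

We turn to the lower bound. Let $\mathcal Z$ be a finite set with a permutation $z\mapsto z^+$ and a labeling of its elements by letters, in which every letter occurs. For a positive law $\nu$ preserved by the permutation and $\epsilon\in[1/t,1]$, set

$$N_\nu(z,z')=(1-\epsilon)\mathbf 1\{z'=z^+\}+\epsilon\,\nu(z').\tag{5}$$

To realize a chain on $\mathcal Z$ as a chain on $[0,1]$, split each quantizer cell into one subinterval for each $z$ with that label. The next sample is uniform on the subinterval of the next state. The realization of $N_\nu$ is minorized by $\epsilon$ times its invariant law, and it contracts mean-zero functions in $L^2$ by $1-\epsilon$. It therefore belongs to both $\mathcal U(1,t)$ and $\mathcal G(t)$.

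Write $I(N'\|N)$ for the stationary KL rate. We call $N_\nu$ a *decoy of cost $J$* if there are positive transition matrices $N^P,N^Q$ on $\mathcal Z$ such that:

- their labels have stationary $k$-tuple laws exactly $F_P$ and $F_Q$;
- $I(N^P\|N_\nu)+I(N^Q\|N_\nu)\le J$.

Let $p_0>0$ be the smallest entry of $N_\nu$. Under the decoy, any prescribed letter has conditional probability at least $p_0$.

**Lemma 2.** *For each $\eta>0$ there is $\eta'>0$ such that the following holds for all large $L$. If $w\in\mathcal A^L$ has all its $k$-tuple frequencies within $\eta'$ of $F_P$, then from any state the decoy emits a word of the type of $w$ with probability at least $e^{-L(I(N^P\|N_\nu)+\eta)}$. The same holds for $Q$.*

*Proof.* Write $I=I(N^P\|N_\nu)$. Fix a small $\gamma>0$ and $\eta'<\frac\gamma4\min_eF_P(e)$. Prescribe the first $k-1$ letters of $w$, and then run the chain for $n=\lfloor(1-\gamma)L\rfloor$ steps.

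Under $N^P$, with probability tending to one, these steps have frequencies within $\eta'$ of $F_P$ and log-likelihood ratio at most $n(I+\gamma)$. Under the decoy, this event therefore has probability at least $\frac12e^{-n(I+\gamma)}$.

On this event, for large $L$, every tuple has so far occurred strictly fewer times than in $w$. The remaining counts form a multigraph that contains the whole de Bruijn graph, so it is connected. They are the difference of two walks with the same starting vertex. Hence the multigraph has an Euler trail from the current vertex to the final vertex of $w$. Prescribing this trail produces the type of $w$.

At most $\gamma L+1$ letters were prescribed, so the total probability is at least $\frac12p_0^{\gamma L+1}e^{-L(I+\gamma)}$. Choose $\gamma$ small. □

**Proposition 2.** *Under Assumption 1, if a decoy of cost $J$ exists, then $C_k\ge1/J$ for both classes.*

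*Proof.* Suppose an admissible family of order $k$ has $\mathrm{WADD}\le\theta\log\psi$ along a sequence $\psi\to\infty$, where $\theta<\theta'<1/J$. Put $\delta=1-\theta/\theta'$ and $n=\lceil\theta'\log\psi\rceil$. Fix $\eta>0$ and take $\eta'$ from Lemma 2.

Call a block of length $L$ *typical* if the frequencies of $X$ and $Y$ on it are within $\eta'$ of $F_Q$ and $F_P$, respectively. Fix $L$ so large that Lemma 2 applies and that a post-change block is typical with probability at least $1-\eta\delta/2$, whatever the past.

Take any quantized history of length $s$ without an alarm. It has positive probability under $P$, so the WADD bound applies to it with $\tau=s+1$. By Markov's inequality, an alarm occurs within the next $n$ steps with conditional probability at least $\delta$. Divide these steps into blocks of length $L$. With probability at most $\delta/2$, more than $\eta n/L$ blocks are atypical. Hence some continuation has at most $\eta n/L$ atypical blocks and an alarm at a time $n'\le s+n$.

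Take the segments that Definition 1 gives for this alarm. Call a block *free* if it is typical and lies inside one segment. There are $o(n)$ cuts in $(s,n']$, so at most $\eta n+o(n)$ of these steps lie outside free blocks. Any continuation with the same types on the free blocks and the same letters elsewhere in $(s,n']$ also causes an alarm by time $n'$.

Now let both streams follow the decoy, with no change. By Lemma 2, such a continuation has conditional probability at least

$$\Delta=e^{-n(J+2\eta)}\,p_0^{\,2\eta n+o(n)} .$$

This bound is uniform over $s$ and the past, so $\mathrm{ARL}\le n/\Delta$. Since $\theta'J<1$, this is less than $\psi$ for small $\eta$ and large $\psi$, a contradiction. □

**Theorem 2.** *Under Assumption 1, the following hold for both classes.*

*(i) As $t\to\infty$ with $P,Q,k$ fixed, $C_k\ge(1-o(1))\,t/\hat H_k$.*

*(ii) If $P$ and $Q$ are i.i.d. with quantized laws $p,q$ and $h=H^2(p,q)$, then for all $k,t\ge2$,*

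$$C_k\ge\max\Big\{\frac t{2H_k},\frac1{2h}\Big\},\qquad H_k=1-(1-h)^k .$$

*Proof.* We start with (ii). Let $\mathcal Z=\mathcal A^k$, let $z^+$ be the left rotation of $z$, and label $z$ by its first letter. Take $\alpha=p^{\otimes k}$, $\beta=q^{\otimes k}$, $\nu=(\alpha+\beta)/2$ and $\epsilon=1/t$. Put $N^P=N_\alpha$ and $N^Q=N_\beta$.

Given the times at which the word is redrawn, any $k$ consecutive labels read distinct positions of independent words. Their laws are therefore exactly $p^{\otimes k}$ and $q^{\otimes k}$. By convexity of KL, the cost is at most

$$\epsilon\big(\mathrm{KL}(\alpha\|\nu)+\mathrm{KL}(\beta\|\nu)\big)\le2\epsilon H^2(\alpha,\beta).\tag{6}$$

To verify (6), write $\alpha=(1+x)\nu$ and $\beta=(1-x)\nu$, and use

$$(1+x)\log(1+x)+(1-x)\log(1-x)\le2\big(1-\sqrt{1-x^2}\big).$$

Both sides are even and vanish at zero, and at $x=\tanh y$ their derivatives are $2y$ and $2\sinh y$.

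The cost is thus at most $2H_k/t$. Taking instead $\mathcal Z=\mathcal A$, $z^+=z$, $\alpha=p$, $\beta=q$ and $\epsilon=1$ gives cost at most $2h$. Proposition 2 proves (ii).

For (i), note that $F_P$ has a decomposition with all weights positive: subtract a small multiple of $\sum_\xi\omega_\xi$ and decompose the rest. The same holds for $F_Q$. Mixing with a minimizer of (1) gives positive decompositions $\alpha,\beta$ with $H^2(\alpha,\beta)$ arbitrarily close to $\hat H_k$.

Let $\mathcal Z$ consist of the pairs $(\xi,e)$ with $e$ an edge of the cycle $\xi$. The permutation advances along $\xi$, and the label is the first letter of $e$. We identify a law on cycles with the law on $\mathcal Z$ that is uniform within each cycle. Take $\epsilon=1/t$ and $\sqrt\nu\propto\sqrt\alpha+\sqrt\beta$.

For a law $\alpha'$ on cycles near $\alpha$, put $g=\sqrt{\alpha'\nu}$, $U=\sum_zg(z)$ and

$$N'(z,z')=\Big(1-\epsilon\frac{Ug(z)}{\alpha'(z)}\Big)\mathbf 1\{z'=z^+\}+\epsilon\,\frac{g(z)g(z')}{\alpha'(z)} .$$

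For small $\epsilon>0$, this is a positive transition matrix with invariant law $\alpha'$.

The stationary $k$-tuple law of its labels is a smooth function $\Phi(\alpha',\epsilon)$ near $(\alpha,0)$, with values in the affine hull of $\Omega$. The map $\Phi(\alpha',0)=\sum_\xi\alpha'_\xi\omega_\xi$ has full rank onto that hull. By the implicit function theorem, we can choose $\alpha'\to\alpha$ as $\epsilon\to0$ with $\Phi(\alpha',\epsilon)=F_P$ exactly. Let $N^P$ be the resulting matrix.

By the log-sum inequality,

$$\begin{aligned}I(N^P\|N_\nu)\le{}&\sum_z\big(\alpha'(z)-\epsilon Ug(z)\big)\log\frac{1-\epsilon Ug(z)/\alpha'(z)}{1-\epsilon}\\&+\frac\epsilon2\sum_{z,z'}g(z)g(z')\Big(\log\frac{\nu(z)}{\alpha'(z)}-\log\frac{\nu(z')}{\alpha'(z')}\Big).\end{aligned}$$

The second sum vanishes by symmetry, and the first equals $\epsilon(1-U^2)+\mathcal O(\epsilon^2)$. The choice of $\nu$ gives $U^2\to1-\frac12H^2(\alpha,\beta)$. Constructing $N^Q$ in the same way yields total cost at most $(H^2(\alpha,\beta)+o(1))/t$. Proposition 2 proves (i). □

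The two theorems match.

**Corollary 1.** *Under Assumption 1, for the class $\mathcal G(t)$,*

$$\lim_{t\to\infty}\frac{C_k}t=\frac1{\hat H_k}.$$

*For i.i.d. $P,Q$ and all $k,t\ge2$,*

$$\frac16\Big(t+\frac1h+\frac t{kh}\Big)\le C_k\le4\Big(t+\frac1h+\frac t{kh}\Big).\tag{7}$$

*For $\mathcal U(R,t)$, (7) holds with $4$ replaced by $2+2\log(16R)$.*

*Proof.* The limit follows from Theorems 1 and 2(i). The lower bound in (7) uses $H_k\le\min\{1,kh\}$. For the upper bound, apply Theorem 1 at order $k'=\min\{k,t\}$ and use $1/H_{k'}\le1+1/(k'h)$. □

When $h\le1/t$, pairs need a delay of order $t\log\psi/h$, whereas tuples of length $t$ need only order $\log\psi/h$.

The test of [3] uses unquantized data and a fixed block size $m$, so it requires a separate argument. Let $D$ denote the MMD for a kernel on pairs. Each block gives the increment $D(\hat F_X,\hat F_Y)-\sigma$, where $\hat F_X,\hat F_Y$ are its empirical pair laws and $\sigma$ is an offset. The test $T(c)$ stops when the CuSum of these increments exceeds $c$.

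Let $d$ be the MMD between the unquantized stationary pair laws of $P$ and $Q$, minus $\sigma$. Let $\mu$ be the post-change mean increment. In [3], the bias is bounded by a quantity $a$, so that $\mu\le d+a$, and the delay bound requires $a<d$. Every tuning covered by that bound therefore has $d>0$ and $\mu\le2d$.

**Theorem 3.** *Let $P,Q$ be i.i.d., satisfy Assumption 1, and have unquantized marginals at squared Hellinger distance $h$. Fix a continuous positive definite kernel on $[0,1]^2$, and fix $m,\sigma$ with $d>0$ and $\mu\le2d$. If $\{T(c_\psi)\}$ is admissible for either class, then*

$$\liminf_{\psi\to\infty}\frac{\mathrm{WADD}(T(c_\psi))}{\log\psi}\ge\frac t{8h}.$$

*Proof.* For $\tau=1$, the increments are i.i.d. and bounded, and $\mu\ge d$ by Jensen's inequality. So $T(c)/c\to m/\mu$ almost surely. Fatou's lemma gives

$$\mathrm{WADD}(T(c))\ge(1-o(1))\frac{mc}{2d}.\tag{8}$$

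Fix $\eta\in(0,d/3)$. Choose a quantizer so fine that the kernel's feature map varies by at most $\eta$ on each product of two cells. Take the first decoy in the proof of Theorem 2(ii), with $k=2$. By data processing, its cost is at most $4h/t$.

Under the realizations of $N^Q$ and $N^P$, the pair laws have the correct cell probabilities. Their mean embeddings are therefore within $\eta$ of the true ones. By Jensen's inequality, the stationary mean increment is at least $d-2\eta$.

Let $n=\lceil c/(d-3\eta)\rceil$. By the uniform LLN, with probability tending to one under these chains, $n$ increments sum to more than $c$ and the log-likelihood ratio against the decoy is at most $nm(4h/t+o(1))$. Under the decoy, each run of $n$ blocks thus causes an alarm with conditional probability at least $e^{-nm(4h/t+o(1))}$. Consequently,

$$\log\mathrm{ARL}(T(c))\le(1+o(1))\frac{4h\,mc}{t(d-3\eta)} .$$

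In particular $c_\psi\to\infty$. Combine this with (8) and let $\eta\to0$. □

## 4. NUMERICAL RESULTS

The values below are evaluations of the bounds for $\mathcal G(t)$, not simulations. All transition densities are constant on products of cells.

Take two cells and an i.i.d. change from $(\frac12+\delta,\frac12-\delta)$ to $(\frac12-\delta,\frac12+\delta)$, so that $h=1-\sqrt{1-4\delta^2}$. For $t=10^4$ and $h=10^{-4}$, the coefficient of $\log\psi$ is bounded as follows.

| Rule | Lower bound | Upper bound |
|---|---|---|
| MMD test, tuned as in Theorem 3 | $1.2\times10^7$ | – |
| Best of order $2$ | $2.5\times10^7$ | $5.2\times10^7$ |
| Best of order $10^2$ | $5.0\times10^5$ | $1.3\times10^6$ |
| Best of order $10^4$ | $7.9\times10^3$ | $6.4\times10^4$ |

With both laws known, the coefficient is about $2.5\times10^3$.

Next, let the probability of staying in the current cell change from $\frac12+\delta$ to $\frac12-\delta$. The invariant law is unchanged, which is the situation that motivates pairs in [3]. Both chains are reversible, so $C_2\sim t/h$ as $t\to\infty$. Here $H_k=1-(1-h)^{k-1}$, so long tuples gain a factor arbitrarily close to $1/h$.

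Finally, cycles cannot be omitted from (1). On $n\ge4$ cells, let $P$ follow a single cycle through all of them. Let $Q$ exchange the successors of two cells, which splits the cycle in two. Mix both with uniform noise of weight $\gamma$. As $\gamma\to0$, we have $H_2\to2/n$. However, $\hat H_2\to1$, because any limiting decompositions have no cycle in common.

## 5. CONCLUSION

We determined the optimal delay of data-driven QCD from quantized $k$-tuple counts, exactly in the slow-mixing limit under a spectral gap bound. Pairs identify a Markov kernel, but on a continuous state space they can lose a factor of the order of the mixing scale. Within the tunings covered by the delay bound of [3], no continuous MMD kernel removes this loss, whereas longer tuples do. The exact constant for $\mathcal U(R,t)$, and the effect of quantizers that are refined with $\psi$, remain open.

## 6. REFERENCES

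[1] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, no. 6, pp. 1897–1908, 1971.

[2] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inform. Theory*, vol. 44, no. 7, pp. 2917–2929, 1998.

[3] Q. Zhang, Z. Sun, L. C. Herrera, and S. Zou, "Data-driven quickest change detection in Markov models," in *Proc. IEEE ICASSP*, 2023.

[4] H. Chen, J. Tang, and A. Gupta, "Change detection of Markov kernels with unknown pre and post change kernel," arXiv:2201.11722.

[5] Q. Zhang, Z. Sun, L. C. Herrera, and S. Zou, "Data-driven quickest change detection in (hidden) Markov models," arXiv:2210.11988.

[6] H. Chen, A. Gupta, Y. Sun, and N. Shroff, "Model-free change point detection for mixing processes," arXiv:2312.09197.

[7] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inform. Theory*, vol. 35, no. 2, pp. 401–408, 1989.

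[8] A. Sethi, K. S. Sagar, S. Agrawal, D. Basu, and P. N. Karthik, "Asymptotically optimal sequential testing with Markovian data," in *Proc. ICML*, 2026, arXiv:2602.17587.

[9] S. Zhu, B. Chen, Z. Chen, and P. Yang, "Asymptotically optimal one- and two-sample testing with kernels," arXiv:1908.10037.

[10] A. Cooper and S. Meyn, "Quickest change detection using mismatched CUSUM," arXiv:2409.07948.

[11] R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Ann. Statist.*, vol. 48, no. 3, pp. 1514–1538, 2020.

[12] S. L. Kalpazidou, *Cycle Representations of Markov Processes*, 2nd ed. Springer, 2006.

[13] L. D. Davisson, G. Longo, and A. Sgarro, "The error exponent for the noiseless encoding of finite ergodic Markov sources," *IEEE Trans. Inform. Theory*, vol. 27, no. 4, pp. 431–438, 1981.

[14] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, pp. 1–47, 1975.

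[15] C. A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," *Ann. Appl. Probab.*, vol. 14, no. 2, pp. 958–970, 2004.

[16] J. Fan, B. Jiang, and Q. Sun, "Hoeffding's inequality for general Markov chains and its applications to statistical learning," *J. Mach. Learn. Res.*, vol. 22, 2021.
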